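\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{hyperref}
\usepackage{indentfirst}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newtheorem*{main}{Main Theorem}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\E}{\mathbb{E}}

\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\title{Tomaszewski's problem:\\a short proof of a $3/7$ bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $S = \sum \pm v_i$, where the signs are independent and uniform and the
real numbers $v_i$ satisfy $\sum v_i^2 \le 1$.
Boppana, Hendriks, and van Zuijlen (2021) showed that $\abs{S} \le 1$ with
probability greater than~$0.427685$.
We give a short, self-contained proof of the slightly larger bound
$\frac{3}{7} = 0.428571\ldots$, using only induction and the second moment.
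The sharp bound $\frac{1}{2}$ is known, by a much longer argument of Keller
and Klein.
\end{abstract}

\section{Introduction}

Let $(v_1, \dots, v_n)$ be a real vector of Euclidean length at most~$1$.
How many of the $2^n$ sums $\pm v_1 \pm \dots \pm v_n$ must lie in the
interval $[-1,1]$?
Tomaszewski's problem, recorded by Guy~\cite{Guy} in 1986, was to decide
whether half of them must.

Boppana and Holzman~\cite{BH} obtained the proportion $\frac{13}{32}$ from a
five-case analysis of a stopping time; their paper also surveys the older
bounds.
Boppana, Hendriks, and van Zuijlen~\cite{BHZ} reached $0.427685$ by combining
that analysis with the Gaussian tail inequality of Bentkus and
Dzindzalieta~\cite{BD}.
Dvo\v{r}\'ak, van Hintum, and Tiba~\cite{DHT} reached $0.46$, using the same
inequality and a computer check of linear programs.
Keller and Klein~\cite{KK} then settled the problem with the sharp
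bound~$\frac{1}{2}$.
Their proof has seven cases and relies on a refined Berry--Esseen inequality
and some computer checks.

This note gives a simpler proof of the theorem of~\cite{BHZ}.
We need no Gaussian estimate, no moment beyond the second, and no information
about the distribution of a stopping time.
Instead we prove by induction a linear inequality between the desired
proportion and the variance.

We state the result probabilistically, writing $\Pr$ for probability and
$\E$ for expectation.
By a \emph{random sign} we mean a random variable equal to $+1$ or $-1$, each
with probability~$\frac{1}{2}$.

\begin{main}
Let $S = \sum_{i=1}^n a_i v_i$, where the $a_i$ are independent random signs
and the $v_i$ are real numbers with $\sum_{i=1}^n v_i^2 \le 1$.
Then
\[
  \Pr[ \abs{S} \le 1 ] \ge \frac{3}{7} > 0.427685 .
\]
\end{main}

The proof quotes no earlier result on the problem, but it borrows several
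ideas.
Accumulating terms until one more could carry the sum out of $[-1,1]$ is the
method of Ben-Tal, Nemirovski, and Roos~\cite{BNR}, who credit P.~van der Wal.
Holding two large terms in reserve, and finding among the four largest terms
a pair with sum at most~$1$, both come from~\cite{BH}.
The count of four sums in Lemma~\ref{lemma:pair} is essentially the one that
Shnurnikov~\cite[Case~1]{Shn} makes when the two largest terms add up to more
than~$1$; such counts are combined with the second moment both there and
in~\cite{DHT}.
Merging two terms into one is an old device, used for instance in
Tomaszewski's proof of Szarek's inequality (see~\cite[Section~5.3]{TT}).
What we believe to be new is the inequality of Lemma~\ref{lemma:merge},
together with the rule that proves it: at every step, merge the two largest
terms that are not in reserve.

\section{Proof of the \texorpdfstring{$3/7$}{3/7} bound}

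For a random variable $X$ taking finitely many real values, define
\[
  G(X) = 7 \Pr[ \abs{X} \le 1 ] + \E(X^2) .
\]
Our goal is the inequality $G(S) \ge 4$.
Since $G(X)$ is the expectation of a function of~$X$, we may prove it by
conditioning: if it holds given each event of a partition, then it holds
unconditionally.
Conditioning can raise the second moment above~$1$, so neither of our two
lemmas assumes that the second moment is at most~$1$.

The first lemma says that one suitable pair of terms is enough, whatever the
other terms add up to.

\begin{lemma} \label{lemma:pair}
Let $x$, $y$, $z$ be real numbers with $2y \le x \le 1 < x + y$.
Let $a$ and $b$ be independent random signs.
Then $G(ax + by + z) \ge 4$.
\end{lemma}

\begin{proof}
Negating $z$ does not change $G(ax + by + z)$, so take $z \ge 0$.
The hypotheses give $0 < y \le \frac{1}{2}$, as well as
\[
  1 \ge x - y \ge \frac{x + y}{3} > \frac{1}{3}
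  \qquad \text{and} \qquad
  x^2 + y^2 \ge \frac{(x + y)^2}{2} > \frac{1}{2} \, .
\]
Let $N$ count the choices of signs, out of four, for which $z \pm x \pm y$
lies in $[-1,1]$.
Then
\[
  G(ax + by + z) = \frac{7N}{4} + x^2 + y^2 + z^2 ,
\]
so it is enough to show that $\frac{7}{4} N + z^2 \ge \frac{7}{2}$.

If $z > 2$, this is immediate.

If $\frac{4}{3} < z \le 2$, then $z - x - y$ lies in $[-1,1]$, because
$1 < x + y \le \frac{3}{2}$.
Thus $N \ge 1$, while $z^2 > \frac{16}{9} > \frac{7}{4}$.

If $z \le \frac{4}{3}$, then $z - x + y$ lies in $[-1,1]$.
Moreover $z - x - y \le 1$ and $z + x - y \ge -1$, and the second of these
numbers exceeds the first by $2x \le 2$, so at least one of them also lies in
$[-1,1]$.
Thus $N \ge 2$.
\end{proof}

In the second lemma we keep $v_1$ and $v_2$ in reserve and merge the other
terms, until either a suitable pair appears or only three terms are left.

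\begin{lemma} \label{lemma:merge}
Let $n \ge 3$, and let $v_1, \dots, v_n \in [0,1]$ satisfy
\begin{equation} \label{eq:pairs}
  v_i + v_j \le 1 \qquad \text{whenever } 3 \le i < j \le n .
\end{equation}
Let $S = \sum_{i=1}^n a_i v_i$, where the $a_i$ are independent random signs.
Then $G(S) \ge 4$.
\end{lemma}

\begin{proof}
We use induction on~$n$.
For $n = 3$, condition~\eqref{eq:pairs} is empty, so we may sort the terms as
$v_1 \ge v_2 \ge v_3$.
The two sums $v_1 - v_2 \pm v_3$ lie between $-v_3$ and~$v_1$.
Hence they and their negatives lie in $[-1,1]$, which gives
$\Pr[ \abs{S} \le 1 ] \ge \frac{1}{2}$.
Since $\E(S^2) \ge \Pr[ \abs{S} > 1 ]$, we get
\[
  G(S) \ge 6 \Pr[ \abs{S} \le 1 ] + 1 \ge 4 .
\]

For $n \ge 4$, sort all but the first two terms, so that
$v_3 \ge v_4 \ge \dots \ge v_n$.
Condition on the product $a_3 a_4$.
The $a_i$ with $i \ne 4$ are still independent random signs, and
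$a_3 v_3 + a_4 v_4 = a_3 w$, where $w$ is the constant $v_3 + v_4$ or
$v_3 - v_4$ according as the product is $+1$ or~$-1$.
Either way $0 \le w \le 1$, and $S$ has become a randomly signed sum of the
$n - 1$ numbers
\[
  v_1, \; v_2, \; w, \; v_5, \; \dots, \; v_n .
\]
If $n = 4$ or $w + v_5 \le 1$, then this shorter list
satisfies~\eqref{eq:pairs}, and the induction hypothesis applies.

Otherwise $w + v_5 > 1$.
Because $v_3 - v_4 + v_5 \le v_3 \le 1$, we must have $w = v_3 + v_4$, and
therefore
\[
  2 v_5 \le w \le 1 < w + v_5 .
\]
Condition further on the signs $a_i$ with $i \notin \{3,4,5\}$, and let $z$
be the sum of the corresponding terms $a_i v_i$.
Then $S = a_3 w + a_5 v_5 + z$, and Lemma~\ref{lemma:pair} applies with
$x = w$ and $y = v_5$.

In every case the conditional value of $G(S)$ is at least~$4$.
Averaging completes the induction.
\end{proof}

It remains to check that a vector of length at most~$1$ fits
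Lemma~\ref{lemma:merge}.

\begin{proof}[Proof of Main Theorem]
Appending zeros, changing signs, and permuting the $v_i$ do not affect the
distribution of~$S$.
So take $n \ge 4$ and $1 \ge v_1 \ge \dots \ge v_n \ge 0$.
Condition~\eqref{eq:pairs} holds because
\[
  (v_3 + v_4)^2 \le 2 v_3^2 + 2 v_4^2 \le v_1^2 + v_2^2 + v_3^2 + v_4^2 \le 1 .
\]
As $\E(S^2) = \sum_{i=1}^n v_i^2 \le 1$, Lemma~\ref{lemma:merge} yields
\[
  7 \Pr[ \abs{S} \le 1 ] \ge 4 - \E(S^2) \ge 3 . \qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem{BNR}
A. Ben-Tal, A. Nemirovski, and C. Roos.
\newblock Robust solutions of uncertain quadratic and conic-quadratic problems.
\newblock \emph{SIAM Journal on Optimization}, 13(2):535--560, 2002.

\bibitem{BD}
V. K. Bentkus and D. Dzindzalieta.
\newblock A tight {G}aussian bound for weighted sums of {R}ademacher random variables.
\newblock \emph{Bernoulli}, 21(2):1231--1237, 2015.

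\bibitem{BHZ}
R. B. Boppana, H. Hendriks, and M. C. A. van Zuijlen.
\newblock Tomaszewski's problem on randomly signed sums, revisited.
\newblock \emph{Electronic Journal of Combinatorics}, 28(2):P2.35, 2021.

\bibitem{BH}
R. B. Boppana and R. Holzman.
\newblock Tomaszewski's problem on randomly signed sums: breaking the 3/8 barrier.
\newblock \emph{Electronic Journal of Combinatorics}, 24(3):P3.40, 2017.

\bibitem{DHT}
V. Dvo\v{r}\'ak, P. van Hintum, and M. Tiba.
\newblock Improved bound for {T}omaszewski's problem.
\newblock arXiv:2005.05031, 2020.

\bibitem{Guy}
R. K. Guy.
\newblock Any answers anent these analytical enigmas?
\newblock \emph{American Mathematical Monthly}, 93(4):279--281, 1986.

\bibitem{KK}
N. Keller and O. Klein.
\newblock Proof of {T}omaszewski's conjecture on randomly signed sums.
\newblock \emph{Advances in Mathematics}, 407:108558, 2022.

\bibitem{Shn}
I. Shnurnikov.
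\newblock On a sum of centered random variables with nonreducing variances.
\newblock arXiv:1202.2990, 2012.

\bibitem{TT}
C. Tang and T. Tkocz.
\newblock Szarek and {B}all made simple.
\newblock arXiv:2610.28384, 2026.

\end{thebibliography}
\end{document}
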